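# On Unregulated Traffic Crossing in All Directions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Automated vehicles can share a crossing without taking turns if their motions are timed to interleave. On a grid, the parity heuristic of Dasler and Mount describes such a timing: once all vehicles are on-parity, no conflicts remain. We ask whether a similar rule exists when every vehicle has its own heading and speed.

We are given any number of disks of unit diameter in the obstacle-free plane. Their centers are at least $s\ge1$ apart, and each requests a velocity of length at most 1. Each disk may be displaced once, within a tolerance $r\ge1$, and its velocity may be altered by at most $\varepsilon\le1$. All disks then travel at constant velocity forever and must never collide.

We determine the necessary tolerances up to a constant factor. If $\varepsilon\min(r,s)\le1/2500$, some finite instance has no solution, even under central control. If $\varepsilon\min(r,s)\ge168$, every instance has a solution, and each vehicle can compute its part from its own request alone. As an application, suppose that starts are $s\ge30$ apart, goals are 30 apart, and the longest trip has length $d\ge1$. Then all vehicles can reach their goals in time $d+O(d/s+\sqrt d)$, with $O(1)$ velocity changes each.

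## 1 Introduction

One promise of automated driving is that crossing traffic need not stop. If each vehicle makes a small correction to its motion, vehicles heading in different directions can pass through the same space together [11]. The same idea applies to robots on a warehouse floor and to aircraft at a common altitude. The difficulty is that a correction that avoids one conflict may create others. It is not clear that the corrections can stay small as the system grows, or that they can be found without global coordination.

Dasler and Mount [7] studied this question for vehicles in axis-parallel lanes. They proved that meeting given deadlines is NP-complete. They also observed that the integer grid admits a simple convention, in which horizontal and vertical vehicles occupy opposite colors of a checkerboard that alternates in time. If all vehicles are *on-parity* in this sense, they can cross any number of intersections at full speed. The convention appears to depend on having only two axes of motion. Our main result is that it has an analogue for all headings and speeds at once, and that this analogue is optimal up to a constant factor.

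Earlier guarantees of this kind concern a fixed set of directions or routes. Besa Vial et al. [4] schedule platoons at a single intersection. De Carufel et al. [8] obtain constant delay for trains on axis-parallel lattice tracks, and Lin et al. [18] design a conflict-free rhythm for street grids. In air traffic control, Mao, Feron, and Bilimoria [19] bound the offsets needed by two intersecting flows, and Devasia et al. [10] decouple the conflicts of a route network. Velocity obstacles [13] allow arbitrary headings, but they address one agent avoiding others whose motion is given. For labeled disks with separated starts and goals, Demaine et al. [9] achieve a completion time within a constant factor of the longest trip.

In space-time, disks moving at distinct constant velocities without collisions give a packing of nonparallel cylinders. Kuperberg [17] constructed such a packing of positive density, and denser ones followed [12, 14]. In these constructions the designer chooses the velocities, whereas ours are requested by an adversary. Benjamini, Shamov, and Weiss [3] recently asked whether such a packing can be minimal in the dynamical sense. They note that limits of translates may be empty or contain parallel cylinders. Our construction has no such limits.

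We model vehicles as disks in the open plane. Unlike the vehicles of [7], they are not confined to lanes. As in [7], velocities change instantaneously and plans are executed exactly. The vehicles share a clock and a coordinate system. We have not optimized any constants.

Section 2 defines the problem, and three sets of results follow. First, Section 3 gives the lower bound. In particular, the product of the position and velocity tolerances must exceed an absolute constant, however sparse the traffic is. Second, Section 4 gives a matching rule that needs no communication. It rounds each request to a fixed family of mutually collision-free trajectories, which has positive density and equidistributed velocities. Finally, Section 5 treats vehicles with exact goals. For well-separated vehicles it replaces the constant factor of [9] by a factor that tends to 1 as the separation grows. For random trips at a small constant density in a square of side $L$, it shows that the best deviation from straight-line motion, using a sufficiently large constant number of velocity changes, is $\sqrt L$ up to a factor $O(\log^{1/4}L)$.

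## 2 Problem Definition

A *vehicle* is an open disk of diameter 1, and its position is its center. Two vehicles *collide* if their positions are less than 1 apart. The speed limit is 1, and $\mathbb B=\{v\in\mathbb R^2:|v|\le1\}$ is the set of legal velocities.

A *request* is a pair $(p,u)\in\mathbb R^2\times\mathbb B$, consisting of a position and a desired velocity. A *crossing* is a finite or infinite family of requests $(p_i,u_i)$. It is *$s$-separated* if $|p_i-p_j|\ge s$ whenever $i\ne j$.

We identify a pair $(x,v)$ with the trajectory $t\mapsto x+tv$. Given tolerances $r\ge1$ and $0<\varepsilon\le1$, this trajectory is *admissible* for $(p,u)$ if
$$|x-p|\le r,\qquad |v-u|\le\varepsilon,\qquad |v|\le1 .$$
An *$(r,\varepsilon)$-resolution* of a crossing assigns to each request an admissible trajectory $(x_i,v_i)$ such that
$$|(x_i+tv_i)-(x_j+tv_j)|\ge1\qquad\text{for all } i\ne j \text{ and all } t\ge0 .$$

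When $s\ge2r+1$, the displacements can be carried out physically. During a preliminary period of length $r$, each vehicle drives straight from $p_i$ to $x_i$, and no two can collide. This period plays the role of the one-step wait in the parity heuristic.

## 3 Limits of Small Adjustments

We begin with the negative result.

**Theorem 1.** *Let $r,s\ge1$ and $\varepsilon\min(r,s)\le1/2500$. Then some finite $s$-separated crossing has no $(r,\varepsilon)$-resolution.*

When $\varepsilon s$ is small, it suffices to aim all vehicles at one point. The case in which only $\varepsilon r$ is small is harder, because the traffic may be far too sparse to crowd any region. There we build a dense pool of requests and show that any attempt to serve half of them produces many conflicts. A counting argument then shows that a sparse random sample of the pool cannot be served either.

### 3.1 Converging Traffic

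**Lemma 1.** *If $\varepsilon s\le1/4$, some finite $s$-separated crossing has no $(r,\varepsilon)$-resolution.*

*Proof.* Fix an integer $m>2r$. For each $p\in s\{-m,\dots,m\}^2$, make the request $(p,-p/(2sm))$. At time $2sm$, every admissible trajectory is within $r+2sm\varepsilon\le r+m/2$ of the origin. If the $(2m+1)^2$ vehicles are disjoint at that time, comparing areas gives $(2m+1)/2\le r+m/2+1/2$. Thus $m\le2r$, a contradiction. ∎

### 3.2 A Pool of Requests

For the rest of this section assume $\varepsilon r\le1/2500$. We regard $r,s,\varepsilon$ as fixed and let $D$ be a large integer. Put $U=3\varepsilon\mathbb Z^2\cap\mathbb B$ and
$$b=\lceil s\rceil,\qquad Q=4rbD,\qquad A=100Q,$$
$$K=\lceil2\log_2(b^2D^2|U|)\rceil,\qquad N=\lceil5A^K/\varepsilon\rceil,\qquad L=4QN .$$
Note that $\log L=O(\log^2D)$. With $i,j,k$ ranging over integers, let
$$X=\{4r(i+2bj)+4Qk:\ 0\le i<b,\ 0\le j<D,\ 0\le k<N\}\subset[0,L].$$

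The *pool* is the set of requests $X^2\times U$. Two requests lie in the same *block* if their indices $k$ agree in both coordinates. They lie in the same *group* if their indices $j$ agree as well. A block contains $b^2D^2|U|$ requests, and a group contains $b^2|U|$. Positions in different groups are at least $s$ apart.

We have $|X|=L/(16r)$. Counting the points of $U$ in $[0,1/\sqrt2]^2$ gives $|U|\ge1/(18\varepsilon^2)$. The size $M$ of the pool therefore satisfies
$$M\ \ge\ \frac{L^2}{4608\,r^2\varepsilon^2}\ \ge\ 1352L^2. \tag{1}$$

In each coordinate, a block has extent less than $2Q$, and the gaps between blocks exceed $2Q$. Also $2r\le Q/2$. Hence admissible trajectories $(x,v)$ and $(x',v')$ for distinct requests have the following properties.

- (P1) Either $|v-v'|\ge\varepsilon$ or $|x-x'|\ge2$.
- (P2) If the requests lie in the same block, then $|x-x'|\le4Q$.
- (P3) If they lie in different blocks, then $|x-x'|\ge Q+1/2$.

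Two trajectories are *close* at time $t$ if their distance then is at most $1/2$. They *meet* if they are close at some time in $[0,L]$.

**Lemma 2.** *Choose at least $M/2$ requests from the pool, and one admissible trajectory for each. Then at least $MQ/16$ pairs of these trajectories meet.*

*Proof.* Many pairs are close at every moment, but a few nearly parallel pairs could account for all of this. We first find a time interval on which that does not happen.

For a chosen trajectory $i$ and $0\le k\le K$, let $g_i(k)$ be the number of chosen trajectories $j$ in its block, including $i$, with $|v_j-v_i|\le\varepsilon A^{-k}$. This number is nonincreasing in $k$ and lies between 1 and $2^{K/2}$. Call $i$ *stable at* $k<K$ if $g_i(k)<2g_i(k+1)$. Each trajectory is unstable at no more than $K/2$ values. So we can fix a $k$ at which at least $M/4$ trajectories are stable. Put $\delta=\varepsilon A^{-k}$.

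Stable trajectories $i\ne j$ in the same block satisfy
$$|v_i-v_j|\le2\delta/A\qquad\text{or}\qquad|v_i-v_j|>\delta/2. \tag{2}$$
Otherwise, the closed disks of radius $\delta/A$ about $v_i$ and $v_j$ would be disjoint, and both would lie within $\delta$ of each of $v_i$ and $v_j$. Then $g_i(k)$ and $g_j(k)$ would both be at least $g_i(k+1)+g_j(k+1)$, making one of the two trajectories unstable.

Let $\tau=10Q/\delta$, so that $2\tau\le L$. No two stable trajectories from the same block are close during $[\tau,2\tau]$. In the first case of (2), they start at least 2 apart by (P1), and their distance changes by at most $4\tau\delta/A=2/5$. In the second case, their distance is at least $5Q-4Q$ by (P2).

During $[\tau,2\tau]$ all trajectories lie in a square of side $4L$. Cover it by at most $169L^2$ squares of side $1/3$. By (1), there are at most $M/8$ of these. So at every moment at least $M/4-M/8=M/8$ pairs of stable trajectories are close.

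Each such pair comes from two different blocks. By (P3), its relative speed is at least $Q/(2\tau)$, so it is close for a total time of at most $2\tau/Q$. Integrating over $[\tau,2\tau]$, the number of pairs that meet is at least $(\tau M/8)/(2\tau/Q)=MQ/16$. ∎

### 3.3 Counting Collision-Free Sets

The next lemma is an instance of the container method of Kleitman and Winston [16]. Measuring a container by the number of classes that it meets follows Blais and Seth [5]. We need a bound that is logarithmic in the class size, so we include a proof.

**Lemma 3.** *Let the vertices of a graph be partitioned into $M$ classes of at most $q$ vertices each, and let $\Delta>0$. Suppose that every set of at least $M/2$ vertices from distinct classes spans at least $\Delta M$ edges. Put $f=M(1+\ln q)/\Delta$. Then there is a family of at most $(Mq+1)^f$ sets of classes, called containers, such that:*

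- *each container has at most $M/2+f$ classes;*
- *for every independent set $I$, some container includes all the classes that $I$ meets.*

*Proof.* Fix an order of the vertices. Given $I$, we maintain sets $S$ and $F$ with $I\subseteq S\cup F$. Initially $S$ contains all vertices and $F$ is empty. Call a class $C$ *live* if $S\cap C\ne\emptyset$. For $y\in S$, let $w(y)$ be the sum, over the live classes $C$ not containing $y$, of the fraction of $S\cap C$ that is adjacent to $y$.

Suppose that at least $M/2$ classes are live. Choose a uniformly random vertex of $S$ from each live class, independently. The chosen vertices always span at least $\Delta M$ edges, so some $y\in S$ has $w(y)\ge\Delta$. Take the first such $y$. If $y\notin I$, delete it from $S$. If $y\in I$, add it to $F$ and delete it and its neighbors from $S$. Repeat until fewer than $M/2$ classes are live. The container consists of the classes that then meet $S\cup F$.

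Consider the potential $\sum_C H(|S\cap C|)$, where $H(m)=1+1/2+\dots+1/m$ and $H(0)=0$. It starts at no more than $M(1+\ln q)$ and never increases. Deleting $j$ of the $m$ remaining vertices of a class lowers it by at least $j/m$. Each addition to $F$ therefore lowers it by at least $\Delta$, and so $|F|\le f$.

An examined vertex belongs to $I$ exactly when it belongs to the final set $F$. Hence $F$ determines the whole run, including the container. There are at most $(Mq+1)^f$ choices of $F$. ∎

### 3.4 Completing the Proof

*Proof of Theorem 1.* By Lemma 1 we may assume $\varepsilon r\le1/2500$ and use the pool. For each request, take a maximal set of admissible trajectories whose pairwise distances exceed $1/5$ in the metric $|x-x'|+L|v-v'|$. By a volume bound, this set has at most $q=O(L^4)$ elements. These sets are the classes of a graph. Two vertices from different classes are adjacent if they meet.

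By Lemma 2, we may apply Lemma 3 with $\Delta=Q/16\ge D/4$. As $D\to\infty$,
$$f\ln(Mq+1)=O\!\left(\frac{M\log^2L}{D}\right)=O\!\left(\frac{M\log^4D}{D}\right)=o(M).$$
Thus there are $e^{o(M)}$ containers, and for large $D$ each has at most $3M/4$ classes.

There are $n=M/(b^2|U|)=\Omega(M)$ groups. Choose one request from each, uniformly and independently. The result is an $s$-separated crossing.

Suppose that it has a resolution. Replace each trajectory by a vertex of its class at distance at most $1/5$. These vertices stay at least $3/5$ apart during $[0,L]$, so they form an independent set. All the chosen requests therefore lie in one container.

For a fixed container, the probability of this event is the product of the fractions of the groups that it contains. These fractions average at most $3/4$, so their product is at most $(3/4)^n$. A resolution thus exists with probability at most $e^{o(M)}(3/4)^n$, which is less than 1 for large $D$. ∎

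## 4 A Solution for All Directions

The on-parity motions of a grid form a fixed collision-free family, and every vehicle is near one of them. We now construct a family of straight trajectories with the same two properties.

### 4.1 The Slots

For $\xi=a+a'\sqrt3\in\mathbb Z[\sqrt3]$, let $\xi^*=a-a'\sqrt3$ denote its conjugate. Define
$$\Lambda=\bigl\{(x,v):\ x=2(\xi,\eta),\ \ v=(-\eta^*,\xi^*),\ \ \xi,\eta\in\mathbb Z[\sqrt3]\bigr\}.$$
In words, the velocity is obtained by conjugating half the position and turning the result through a right angle. The map $(a,a')\mapsto(2\xi,\xi^*)$ has determinant of absolute value $4\sqrt3$. Hence $\Lambda$ is a lattice of covolume 48 in $\mathbb R^4$. A *slot* is an element $(x,v)\in\Lambda$ with $|v|\le1$.

Up to scaling one column, the matrices with columns $x$ and $v$ form a classical order in a quaternion division algebra [15]. Matrix lattices with determinants bounded away from zero are also the basis of certain space-time codes [2]. What makes them useful here is that free motion conserves the determinant.

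**Lemma 4.** *Every nonzero $(x,v)\in\Lambda$ satisfies $|\det(x,v)|\ge2$.*

*Proof.* Write $\xi=a+a'\sqrt3$ and $\eta=b+b'\sqrt3$. Then
$$\det(x,v)=2(\xi\xi^*+\eta\eta^*)=2(a^2+b^2-3a'^2-3b'^2).$$
It suffices to show that the integer in parentheses is nonzero. Suppose that it vanishes. After dividing by a power of 2, we may assume that one of $a,b,a',b'$ is odd. Modulo 4, the expression counts the odd numbers among the four, so all four are odd. Modulo 8 it then equals $1+1-3-3=-4$, a contradiction. ∎

**Lemma 5.** *Vehicles traveling on distinct slots never collide.*

*Proof.* The difference $(x,v)$ of the two slots is a nonzero element of $\Lambda$ with $|v|\le2$. For every real $t$,
$$|x+tv|\,|v|\ \ge\ |\det(x+tv,v)|\ =\ |\det(x,v)|\ \ge\ 2 .$$
Hence $|x+tv|\ge1$. ∎

### 4.2 The Parity Rule

It remains to find a slot near each request. The number $\omega=2+\sqrt3$ satisfies $\omega^*=1/\omega$. Multiplying by its powers therefore exchanges accuracy in position for accuracy in velocity.

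**Lemma 6.** *Let $y,z\in\mathbb R$, and let $\alpha,\beta>0$ with $\alpha\beta\ge7$. There is a $\xi\in\mathbb Z[\sqrt3]$ with $|\xi-y|\le\alpha$ and $|\xi^*-z|\le\beta$.*

*Proof.* Put $\kappa=(1+\sqrt3)/2$, and let $k$ be the largest integer with $\kappa\omega^k\le\alpha$. Since $\kappa^2\omega<7$, we have $\kappa\omega^{-k}<\kappa^2\omega/\alpha<\beta$.

Put $y'=\omega^{-k}y$ and $z'=\omega^kz$. Let $a$ and $a'$ be integers nearest to $(y'+z')/2$ and $(y'-z')/(2\sqrt3)$, respectively. Then $|a+a'\sqrt3-y'|\le\kappa$ and $|a-a'\sqrt3-z'|\le\kappa$. The number $\xi=\omega^k(a+a'\sqrt3)$ has the required properties. ∎

**Lemma 7.** *If $r\varepsilon\ge56$, every request $(p,u)$ has an admissible slot.*

*Proof.* Put $w=(1-\varepsilon/2)u$, $\alpha=r/(2\sqrt2)$, and $\beta=\varepsilon/(2\sqrt2)$. Apply Lemma 6 to $(y,z)=(p_1/2,w_2)$ to obtain $\xi$, and to $(p_2/2,-w_1)$ to obtain $\eta$. The resulting $(x,v)\in\Lambda$ has $|x-p|\le r$ and $|v-w|\le\varepsilon/2$. The latter gives both $|v-u|\le\varepsilon$ and $|v|\le1$. ∎

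**Parity Rule:** *Each vehicle rounds its request to a slot by Lemma 7, with $r=56/\varepsilon$, and travels on that slot.*

The power of $\omega$ depends only on $\varepsilon$. Once it is known, a vehicle needs four roundings and a constant number of arithmetic operations. It needs no information about any other vehicle.

**Theorem 2.** *Let $0<\varepsilon\le1$ and $s\ge168/\varepsilon$. On every $s$-separated crossing, finite or infinite, the parity rule produces a $(56/\varepsilon,\varepsilon)$-resolution. In particular, an $(r,\varepsilon)$-resolution exists whenever $\varepsilon\min(r,s)\ge168$.*

*Proof.* Each vehicle is displaced by at most $56/\varepsilon\le s/3$, so distinct vehicles choose distinct slots. Now apply Lemma 5. ∎

By Theorem 1, a central controller with complete information and unlimited computing power can improve this worst-case guarantee by at most a constant factor.

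### 4.3 Steady-State Analysis of the Parity Rule

The slots remain evenly spread in both position and velocity for all time.

**Theorem 3.** *The following hold at every time $t\in\mathbb R$.*

*(a) If $r\varepsilon\ge3200$, then for every request $(p,u)$ there is a slot $(x,v)$ with $|x+tv-p|\le r$ and $|v-u|\le\varepsilon$.*

*(b) Let $Z$ be a disk of radius $R\ge1$, and let $W\subseteq\mathbb B$ be convex. The number of slots with $x+tv\in Z$ and $v\in W$ is*
$$\frac{\operatorname{area}(Z)\operatorname{area}(W)}{48}+O(R^{3/2}),$$
*with an absolute implied constant.*

*Proof.* For $\rho>0$, consider the lattice
$$\Lambda'=\{((x+tv)/\rho,\ \rho v):(x,v)\in\Lambda\}.$$
It has covolume 48. By Lemma 4, each nonzero $(y,w)\in\Lambda'$ satisfies $|y|^2+|w|^2\ge2|\det(y,w)|\ge4$. So its successive minima $\lambda_1\le\dots\le\lambda_4$ are all at least 2.

Minkowski's second theorem [6] gives $\lambda_1\lambda_2\lambda_3\lambda_4\le2^4\cdot48/(\pi^2/2)<160$. Thus $\lambda_4<20$. Rounding coefficients with respect to four independent lattice vectors of length at most $\lambda_4$ shows that every point of $\mathbb R^4$ is within 40 of $\Lambda'$.

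For (a), take $\rho=r/40$ and a lattice point within 40 of $(p/\rho,\ \rho(1-\varepsilon/2)u)$. Its position error is at most $r$. Its velocity is within $1600/r\le\varepsilon/2$ of $(1-\varepsilon/2)u$, so it is a slot of the required kind.

For (b), take $\rho=\sqrt R$. We are counting the points of $\Lambda'$ in the convex set $(Z/\rho)\times\rho W$, which has diameter $O(\sqrt R)$. The Voronoi cells of $\Lambda'$ have volume 48 and radius at most 40. The error is therefore bounded by the volume of the 40-neighborhood of the boundary of this set, which is $O(R^{3/2})$. ∎

By (a), vehicles can be inserted into traffic that is already moving on slots. If no vehicle is within $r$ of $p$ at time $t$, the slot found there is vacant. By (b), occupying every slot gives perpetual collision-free traffic with $\pi/48$ vehicles per unit area, in which all legal velocities are equally represented.

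*Remark.* By Lemma 5 and the speed limit, the space-time lines of the slots are at least $1/\sqrt2$ apart. They are therefore the axes of a packing of congruent cylinders. Any two axes satisfy $|\det(x-x',v-v')|\ge2$. By (a), every point of space is within 3200 of an axis. Both properties survive translation and passage to limits on bounded sets. Thus every limit of translates is again a packing of pairwise nonparallel cylinders of positive lower density. In particular, this holds on every minimal subset of the compact orbit closure, so the degenerations discussed in [3] do not occur.

## 5 Traffic Crossing with Start and Goal Positions

We now require, as in [7], that each vehicle reach an exact goal. There are $n$ vehicles with starts $p_i$ and goals $p_i'$. We are also given a time $T\ge1$ with $|p_i'-p_i|\le T$ for all $i$.

A *plan* is a collision-free, piecewise linear motion from the starts to the goals that obeys the speed limit. Its *delay* is its completion time minus $T$. The *ideal trajectory* of vehicle $i$ has velocity $u_i=(p_i'-p_i)/T$ during $[0,T]$ and then rests at the goal. The *deviation* of a plan is the largest distance, at any time, between a vehicle and its ideal position.

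### 5.1 Local Rearrangement

We need a way to move vehicles onto their slots and off again. The time bound below is known from [9]. We also need few velocity changes, which we obtain from the standard three-phase routing of grids (see [1]).

**Lemma 8.** *Suppose that the starts are 30-separated, the goals are 30-separated, and every trip has length at most $R$, where $R\ge1$. Then there is a plan of duration $O(R)$ with $O(1)$ velocity changes per vehicle.*

*Proof.* We first describe a *row move*. Suppose that the vehicles occupy distinct points of $6\mathbb Z^2$ and have distinct destinations in $6\mathbb Z^2$, each in its own row. All vehicles that need to move set out together, with horizontal speed $1/2$. Each keeps a vertical offset of
$$\min(2,\ \text{horizontal distance covered},\ \text{horizontal distance remaining}),$$
upward if it is moving right and downward if it is moving left.

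Vehicles in different rows stay at least 2 apart. Two vehicles in one row keep their horizontal distance while both move in the same direction. For any other pair in one row, a collision requires both offsets to have magnitude less than 1. Each vehicle is then horizontally within 1 of its origin or its destination, and this must be the same grid point for both. Origins are distinct, as are destinations. So both vehicles are movers, one having covered less than 1 and the other more than 5. This is impossible, since they set out together at equal speeds. *Column moves* are symmetric.

Now move each vehicle straight to the nearest point of $18\mathbb Z^2$. No vehicle moves more than 13, so this is collision-free. Round the goals in the same way, and reverse that motion at the end. Let $h=\lceil R/18\rceil+1$, so that each remaining displacement is at most $18h$ in each coordinate.

Cut the plane into half-open vertical strips of width $18h$. Each contains $h$ columns of $18\mathbb Z^2$ and $3h$ columns of $6\mathbb Z^2$. For each strip, form a bipartite multigraph with one edge per vehicle starting there, joining its start row to its goal row. A start row has degree at most $h$. A goal row has degree at most $3h$, because these goals lie in three consecutive strips. By König's edge-coloring theorem, the edges can be properly colored with the $3h$ columns of the strip.

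A row move takes each vehicle to the column of its color. A column move takes it to its goal row, and a second row move takes it to its goal. The coloring ensures that destinations are distinct in each move. Each move takes time $O(h)$. ∎

### 5.2 Maximum Delay

Vehicles compete for a slot only if both their starts and their goals are near each other. Accordingly, define the *congestion at scale $R$* by
$$\chi(R)=\max_i\ \bigl|\{j:\ |p_j-p_i|\le4R\text{ and }|p_j'-p_i'|\le4R\}\bigr| .$$
Put $\gamma=10080^{-2}$.

**Lemma 9.** *Suppose that the starts are 30-separated, the goals are 30-separated, and $\chi(R)\le\gamma R^4/T^2$. Then there is a plan with delay and deviation at most $O(R)$, and with $O(1)$ velocity changes per vehicle.*

*Proof.* If $R\ge T$, use Lemma 8. Otherwise put $\varepsilon=R/T$, and consider the *stretched slots* $(30x,v)$, where $(x,v)$ is a slot. By the proof of Lemma 5, they are 30-separated at all times. By Lemma 7 applied to $p/30$, every request $(p,u)$ has a stretched slot within tolerances $(\rho,\varepsilon)$ whenever $\rho\varepsilon\ge1680$.

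Let $m=\lfloor R^2/(5040T)\rfloor$. Since $\chi(R)\ge1$, we have $R^2/T\ge10080$. It follows that $m\ge R^2/(10080T)$, and hence $m^2\ge\chi(R)$.

Divide the square of side $R$ centered at $p_i$ into $m^2$ equal squares. For each small square, find a stretched slot within $\rho=R/(3m)$ of its center and with velocity within $\varepsilon$ of $u_i$. This gives vehicle $i$ a list of $m^2$ distinct options. Each option is within $R$ of $p_i$ at time 0, and within $2R$ of $p_i'$ at time $T$. At most $\chi(R)-1$ other vehicles share an option with vehicle $i$. We can therefore assign distinct options greedily.

Move the vehicles to the initial points of their stretched slots by Lemma 8. Let them travel on these slots for time $T$, and then apply Lemma 8 again to reach the goals. The first and last phases take time $O(R)$. In the middle phase each vehicle is within $2R$ of its ideal trajectory shifted in time by $O(R)$. The bounds follow. ∎

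**Theorem 4.** *Suppose that the starts are $s$-separated with $s\ge30$, the goals are 30-separated, and the longest trip has length $d\ge1$. Then there is a plan with $O(1)$ velocity changes per vehicle and completion time*
$$d+O\!\left(d/s+\sqrt d\right).$$

*Proof.* Take $T=d$ and $R=C(d/s+\sqrt d)$, where $C=16/\sqrt\gamma$. Comparing areas gives $\chi(R)\le(8R/s+1)^2$. Since $R^2/d\ge CR/s$ and $R^2/d\ge C^2$, we have $\sqrt\gamma\,R^2/d\ge8R/s+1$. Now apply Lemma 9. ∎

No plan finishes before time $d$. If $d\le(s-1)/2$, straight motion is already collision-free. Under the separation assumptions of Theorem 4, we thus always obtain a completion time within a factor $1+O(1/\sqrt s)$ of optimal. The factor is $1+O(1/s)$ when $d\ge s^2$.

### 5.3 Random Traffic at Constant Density

The term $d/s$ allows for many nearly identical trips. When the trips are diverse, the deviation is sublinear at a fixed density. In a *random instance*, the starts are the $n=m^2$ points of an $m\times m$ grid of spacing $s$, and the goals are a uniformly random permutation of the same points. Put $L=sm$ and $T=\sqrt2L$. We keep $s$ fixed and let $m\to\infty$.

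**Lemma 10.** *There is an absolute constant $s_0\ge30$ such that the following holds for fixed $s\ge s_0$. With probability tending to 1, a random instance has a plan with $O(1)$ velocity changes per vehicle, and with delay and deviation at most $O(\sqrt L\log^{1/4}L)$.*

*Proof.* Let $R=C\sqrt L\log^{1/4}L$ and $j=\lceil\gamma R^4/T^2\rceil$. For a large absolute constant $C$, we have $j\ge3\log_2n$. For large $m$, a disk of radius $4R$ contains at most $a=\lfloor(9R/s)^2\rfloor$ grid points.

Fix two such disks. The probability that at least $j$ vehicles start in the first and end in the second is at most
$$\binom aj\left(\frac an\right)^j\le\left(\frac{ea^2}{nj}\right)^j\le\left(\frac{2e\cdot9^4}{\gamma s^2}\right)^j\le2^{-j}\le n^{-3},$$
provided that $s_0$ is large enough. Sum over the $n^2$ pairs of disks centered at grid points. With probability at least $1-1/n$ we obtain $\chi(R)\le j-1$, and Lemma 9 applies. ∎

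**Lemma 11.** *For every integer $k\ge1$ there is a $c>0$ such that the following holds for fixed $s\ge1$. With probability tending to 1, every plan for a random instance with at most $k$ velocity changes per vehicle has deviation greater than $c\sqrt L$.*

*Proof.* Put $R=c\sqrt L$ and $b=50k$, where $c$ is chosen so that $6272\,b^4c^4\le1$. Partition the grid into tiles of $h\times h$ points, with $h=\lfloor R/s\rfloor$, leaving $o(n)$ points over. A *class* is an ordered pair of tiles. For large $m$, the number $M$ of classes satisfies $L^2/(16c^4)\le M=O(L^2)$.

The *central trajectory* of a class runs at constant velocity between the centers of its two tiles during $[0,T]$. A trajectory *fits* the class if it obeys the speed limit, has at most $k$ velocity changes, and stays within $2R$ of the central trajectory during $[0,T]$. In a plan of deviation at most $R$ with at most $k$ changes per vehicle, each vehicle whose endpoints lie in tiles fits its class.

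For each class, choose $q=L^{O(k)}$ fitting trajectories that approximate all fitting trajectories to within $1/5$ on $[0,T]$. To do so, round the times and positions of all breakpoints and endpoints to multiples of $1/100$, and keep one trajectory for each outcome. The chosen trajectories are the vertices of a graph. Two vertices from different classes are adjacent if they are close at some time in $[0,T]$.

We verify the hypothesis of Lemma 3. Take at least $M/2$ vertices from distinct classes, and divide $[0,T]$ into $2k$ equal intervals. Each trajectory is linear on at least half of the intervals. So on some interval $J$, at least $M/4$ trajectories are linear. Color the classes by their four tile indices modulo $b$. Keep at least $M/(4b^4)$ of these linear trajectories, all of one color.

The central trajectories of two kept classes differ by at least $bhs\ge25kR$ at time 0 or at time $T$. An affine function of norm at most $y$ at both ends of $J$ has norm at most $(4k+1)y\le5ky$ on $[0,T]$. Hence the central trajectories differ by at least $5R$ at one end of $J$. The kept trajectories differ there by at least $R$. If they are ever close during $J$, their relative speed is at least $R/(2|J|)$. They are therefore close for a time of at most $2|J|/R$ during $J$.

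All trajectories stay in a square of side $2L$. It can be covered by at most $49L^2\le M/(8b^4)$ squares of side $1/3$. So at every moment of $J$, at least $M/(8b^4)$ kept pairs are close. Integrating over $J$ gives at least $MR/(16b^4)$ edges.

Lemma 3 thus applies with $\Delta=R/(16b^4)$, and $f\ln(Mq+1)=O(L^{3/2}\log^2L)$. There are $e^{o(n)}$ containers, each with at most $(1/2+o(1))M$ classes.

Fix a container. Call a start–goal pair *allowed* if its class is in the container or if it involves a leftover point. For large $m$, at most $3/4$ of all pairs are allowed. Hence at least $n/7$ starts have at most $7n/8$ allowed goals each. Reveal the goals of $\lfloor n/16\rfloor$ of these starts one at a time. Each is allowed with conditional probability at most $(7/8)/(15/16)=14/15$.

As in the proof of Theorem 1, a plan of deviation at most $R$ with at most $k$ changes per vehicle yields an independent set. All of its start–goal pairs are then allowed by one container. This has probability at most $e^{o(n)}(14/15)^{\lfloor n/16\rfloor}$, which tends to 0. ∎

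Together, the two lemmas give the final result.

**Theorem 5.** *There are absolute constants $s_0$ and $k_0$ with the following property. Fix $s\ge s_0$ and $k\ge k_0$, and consider plans with at most $k$ velocity changes per vehicle. With probability tending to 1, the least deviation of such a plan for a random instance is $\Omega_k(\sqrt L)$ and $O(\sqrt L\log^{1/4}L)$. The upper bound is attained by a plan whose delay is also at most $O(\sqrt L\log^{1/4}L)$.*
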